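# Optimal Dependence on the Output Dimension in Approximating the Holevo Capacity under Gap-ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the cost of approximating the Holevo capacity depends on the output dimension $M$, when the dependence on the input dimension $N$ must be polynomial. All lower bounds assume the Gap Exponential Time Hypothesis (Gap-ETH). For every fixed additive error, time $2^{O(M^2)}\mathrm{poly}(N)$ suffices and time $2^{o(M^2)}\mathrm{poly}(N)$ does not. Polynomial time therefore ends at $M=\Theta(\sqrt{\log N})$. The lower bound holds for entanglement-breaking channels with output eigenvalues at least $1/(2M)$, so it also applies to the classical capacity. For error $\alpha\log M$ with fixed $0<\alpha<1$, the optimal dependence for general channels is $2^{M^{2-\alpha\pm o(1)}}$. As an application we find the exact exponent for a family of very noisy channels considered by Sutter, Sutter, Mohajerin Esfahani and Renner, in the range where its capacity is of constant order.

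## I. Introduction

Suppose that a sender transmits classical messages over a quantum channel $\Phi$ with input dimension $N$ and output dimension $M$, using codewords that are product states. The best achievable rate is the *Holevo capacity* [2]
$$C_\chi(\Phi)=\max_{\{p_i,\rho_i\}}H\Big(\sum_ip_i\Phi(\rho_i)\Big)-\sum_ip_iH(\Phi(\rho_i)).$$
For a classical input alphabet this is a convex problem, and efficient iterative methods are known [1, 3]. For a quantum input it is non-convex, and one has to ask for which families of channels it can be approximated.

Sutter, Sutter, Mohajerin Esfahani and Renner [1] approach this question through a dual program whose variable is an $M\times M$ matrix. Each of their iterations evaluates an integral over the pure input states. They obtain polynomial or subexponential running times when a certain Lipschitz constant is small. Their example is the family
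$$\Theta_\phi:=\phi\,\Theta+(1-\phi)\,\mathcal U,\qquad \mathcal U(\rho):=\mathrm{tr}[\rho]\,\mathbf 1/M, \tag{1}$$
with $\Theta$ an arbitrary channel. For this family their condition requires $\phi$ to be inverse polynomial in the dimensions.

In this article we find how far such guarantees can be extended, in terms of the output dimension and of the parameter $\phi$. Call an interval of length at most $\varepsilon$ that contains $C_\chi(\Phi)$ an *$\varepsilon$-solution*. The table gives the factor by which a polynomial running time must be multiplied. In each row $\varepsilon$, $\alpha$ and $t$ are constants, and $\zeta>0$ is arbitrary.

| Channels | Error | Sufficient | Insufficient under Gap-ETH |
|---|---|---|---|
| all, or entanglement-breaking | $\varepsilon$ | $2^{O(M^2)}$ | $2^{o(M^2)}$ |
| all | $\alpha\log M$, $0<\alpha<1$ | $2^{O(M^{2-\alpha}\log M)}$ | $2^{O(M^{2-\alpha-\zeta})}$ |
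| (1) with $\phi=t/\lceil\log M\rceil$ | $\varepsilon<t$ | $2^{O(M^{2-\varepsilon/t+\zeta})}$ | $2^{O(M^{2-\varepsilon/t-\zeta})}$ |

The problems in the last two rows are trivial for $\alpha\ge1$ and $\varepsilon\ge t$, respectively. The lower bounds are our main contribution.

Beigi and Shor [4] proved NP-hardness at inverse polynomial accuracy. At constant accuracy, Harrow and Montanaro [5] ruled out polynomial time under the Exponential Time Hypothesis, with a bound that is quasi-polynomial in the dimensions. Under the stronger Gap-ETH, we raise the dependence on $M$ from quasi-polynomial to the optimal $2^{\Omega(M^2)}$. In particular, outputs of $(\frac12+o(1))\log\log N$ qubits already make the problem hard.

On the algorithmic side, enumeration over a net is a standard method [6, 7]. Das [8] uses a grid of reference states to bound the Holevo capacity when the reference dimension is fixed. Our algorithm is of this kind, and its purpose is to obtain the matching exponents. For entanglement-breaking channels, Brandão and Harrow [7] approximate maximal output Schatten norms to constant additive error in polynomial time. The first row shows that, under Gap-ETH, this has no analogue for the capacity.

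Our construction borrows two ideas from unentangled quantum proofs: the site-by-site swap test [5], and checking random samples of an assignment through their collisions [9]. The new difficulty is to make an $M$-dimensional output depend robustly on $\Omega(M^2)$ bits of a witness. We store the witness in a one-particle state on $\mathbb C^M\otimes\mathbb C^E$ shared by many identical particles, and output the first factor of one particle. If a witness exists, the output can have rank approximately $E$. Otherwise no small subspace can hold a large fraction of the particles.

*Notation.*—We write $\log$ for the binary logarithm, $H$ and $H_{\rm b}$ for the von Neumann and binary entropies, and $D(\cdot\|\cdot)$ for the relative entropy. The semidefinite order is $\preccurlyeq$, and $\mathrm{Sym}^k(\mathcal K)$ is the symmetric subspace of $\mathcal K^{\otimes k}$. The independence number of a graph $\Gamma$ is $\mathrm{ind}(\Gamma)$. An algorithm receives the Choi matrix $\sum_{i,j}|i\rangle\langle j|\otimes\Phi(|i\rangle\langle j|)$, whose entries have rational real and imaginary parts. We write $|\Phi|$ for the length of this description. The factor $\mathrm{poly}(N)$ in the abstract stands for $\mathrm{poly}(|\Phi|)$.

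We repeatedly use the bounds
$$\phi\,C_\chi(\Phi)-H_{\rm b}(\phi)\le C_\chi\big(\phi\Phi+(1-\phi)\Phi'\big)\le\phi\,C_\chi(\Phi)+(1-\phi)\,C_\chi(\Phi'). \tag{2}$$
The right inequality follows from joint convexity of $D$. The left one holds because the entropy of a binary mixture exceeds the average entropy by an amount in $[0,H_{\rm b}(\phi)]$.

*Structure.*—Section II gives the algorithm. Section III constructs the hard channels, and Section IV derives the lower bounds. Section V lists open questions. Three lemmas are proved in the appendices.

## II. Approximating the Holevo Capacity of a Channel with a Small Output

As in [1], consider for Hermitian $M\times M$ matrices $\lambda$ the functions
$$F(\lambda)=\log\mathrm{tr}\,2^{-\lambda},\qquad G(\lambda)=\max_\rho\big\{\mathrm{tr}[\Phi(\rho)\lambda]-H(\Phi(\rho))\big\}.$$
With $\sigma_\lambda=2^{-\lambda}/\mathrm{tr}\,2^{-\lambda}$ we have $F(\lambda)+G(\lambda)=\max_\rho D(\Phi(\rho)\|\sigma_\lambda)$. It is known that $C_\chi(\Phi)=\min_\sigma\max_\rho D(\Phi(\rho)\|\sigma)$ [10].

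Fix $0<\nu\le\frac18$ and let $\Lambda=\{\lambda:0\preccurlyeq\lambda\preccurlyeq\log(M/\nu)\mathbf 1\}$. If $\sigma^\star$ is a minimizer, then $-\log((1-\nu)\sigma^\star+\nu\mathbf 1/M)\in\Lambda$. Operator monotonicity of the logarithm gives
$$C_\chi(\Phi)\le\min_\Lambda\,(F+G)\le C_\chi(\Phi)+2\nu. \tag{3}$$
We evaluate $G$ using a net of output states.

**Lemma II.1 (Covering in relative entropy).** *Let $1\le s\le M$. Put $z=M/s$ if $s<M$ and $z=0$ if $s=M$. There is a set $\mathcal N$ of at most $(C_2M/(s\nu^2))^{Ms}$ positive definite states, with $C_2$ an absolute constant, such that every state $\sigma$ on $\mathbb C^M$ satisfies*
$$\min_{\tau\in\mathcal N}D(\sigma\|\tau)\le\varepsilon_0:=\log\big((1+\nu)^4+z\big).$$
*The set can be listed in time polynomial in this size bound.*

*Proof.* See Appendix A. ∎

Let $\Phi^\dagger$ be the adjoint channel, and define
$$\tilde G(\lambda)=\max_{\tau\in\mathcal N}\ \lambda_{\max}\big(\Phi^\dagger(\lambda+\log\tau)\big).$$
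Since $\mathrm{tr}[\sigma\log\tau]=-H(\sigma)-D(\sigma\|\tau)$, we have
$$G-\varepsilon_0\le\tilde G\le G. \tag{4}$$

> **Algorithm 1: Dual scheme with a net of output states**
>
> **Step 1:** List $\mathcal N$.
>
> **Step 2:** Use the projected subgradient method to find a number $v$ within $\nu$ of $\min_\Lambda(F+\tilde G)$.
>
> **Step 3:** Return $[v-3\nu,\ v+\nu+\varepsilon_0]$.

**Theorem II.2 (Complexity of Algorithm 1).** *For every channel, an $\varepsilon$-solution can be computed in time*

1. *$(6/\varepsilon)^{O(M^2)}\,\mathrm{poly}(|\Phi|)$ if $0<\varepsilon\le3$;*
2. *$2^{O(\varepsilon2^{-\varepsilon}M^2)}\,\mathrm{poly}(|\Phi|)$ if $3\le\varepsilon\le\log M$.*

*Proof.* By (3) and (4), the returned interval contains $C_\chi(\Phi)$. Its length is $\varepsilon_0+4\nu$.

The function $F+\tilde G$ is convex. If $\psi$ is a top eigenvector for a maximizing $\tau$, then $\Phi(|\psi\rangle\langle\psi|)-\sigma_\lambda$ is a subgradient of Frobenius norm at most $2$. The set $\Lambda$ has diameter $\sqrt M\log(M/\nu)$, and projection onto it clips eigenvalues. Hence $O(M\nu^{-2}\log^2(M/\nu))$ iterations suffice [11]. Approximate maximizers give approximate subgradients, so inverse polynomial precision is enough. Each iteration costs $|\mathcal N|\,\mathrm{poly}(|\Phi|,1/\nu)$.

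In case 1 take $s=M$ and $\nu=\min\{\varepsilon,1\}/10$. The length is at most $4\nu\log \mathrm e+4\nu\le\varepsilon$. In case 2 take $\nu=\frac18$ and $s=\lceil4M2^{-\varepsilon}\rceil\le5M2^{-\varepsilon}$. Both $(1+\nu)^4$ and $z$ are at most $2^\varepsilon/4$, so $\varepsilon_0\le\varepsilon-1$. Lemma II.1 gives the running times. ∎

**Remark II.3 (Classical outputs).** If all outputs are diagonal, we may instead round each probability up to a positive multiple of $\nu/M$ and normalize. This gives a net of size at most $(2\mathrm e/\nu)^M$ with $\varepsilon_0=\log(1+\nu)$. A lower bound with exponent $M^2$ must therefore use non-commuting outputs.

## III. A Family of Hard Channels

**Assumption III.1 (Gap-ETH [12]).** There are constants $c_0,\beta_0,K_0>0$ with the following property. Given a 3-CNF formula with $n$ variables and at most $K_0n$ clauses, no algorithm with running time $O(2^{c_0n})$ distinguishes satisfiable formulas from those in which every assignment violates at least a fraction $\beta_0$ of the clauses.

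Our reductions are deterministic. If the assumption holds for randomized algorithms, so do the conclusions. We use it in the following standard form.

**Lemma III.2.** *Under Assumption III.1, for every $\beta\in(0,1)$ there are integers $g,\Delta$ and a constant $c>0$ such that the following problem cannot be solved in time $O(2^{cm})$. The input is a graph $\Gamma$ of maximum degree at most $\Delta$, whose vertices are partitioned into $m$ cliques of size $g$, called cells. The task is to distinguish $\mathrm{ind}(\Gamma)=m$ from $\mathrm{ind}(\Gamma)\le\beta m$.*

*Proof.* See Appendix B. ∎

The rest of this section proves the following unconditional statement.

**Proposition III.3 (From graphs to channels).** *Fix $g,\Delta$, a number $\kappa>0$, and $\theta\le\frac1{12}$ with $1/\theta\in\mathbb N$. There are integers $d,Q$ such that the following holds for all large $m$.*

*Let $\Gamma$ be a graph as in Lemma III.2 and let $1\le E\le\sqrt{m/d}$ be an integer. Let $M_0$ be the least multiple of $\theta^{-2}$ with $dM_0E\ge m$, and put $M=QM_0$ and $r=M/E$. There is a channel $\Phi$ with output dimension $M$ and input dimension $N\in[2^{\kappa m-1},2^{\kappa m}]$ such that:*

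1. *If $\mathrm{ind}(\Gamma)=m$, then $C_\chi(\Phi)\ge(1-3\theta)\log r-1$.*
2. *If $\mathrm{ind}(\Gamma)\le\theta^2m/8$, then $C_\chi(\Phi)\le3\theta\log r+C_0$, where $C_0=2\log(3Q/\theta^2)$.*
3. *The channel $\Phi_{\phi_0}$, defined as in (1) with $\phi_0=\theta/(\theta+Q)$, is entanglement-breaking.*
4. *The Choi matrix of $\Phi$ can be computed to $p$ bits in time $(Np)^{O(1)}$, with an absolute constant in the exponent.*

Note that $M^2/r=ME=\Theta(m)$. This relation produces all the exponents in the introduction.

### A. Construction

*Constants.* Choose a rational $\delta\in(0,\frac18]$ with $2gH_{\rm b}(4\delta/g)\le\kappa/8$, and set
$$\eta=\frac{\delta^4}{8g(12\Delta+5)^2}.$$
Write $|u|$ for Hamming weight. Call a pair $u,v\in\{0,1\}^{gd}$ *balanced* if
$$|u|+|v|\le4\delta d\qquad\text{and}\qquad\sum_x(\delta u_x+\delta v_x-u_xv_x)\ge\frac{\delta^2d}2. \tag{5}$$
Suppose that $u$ and $v$ have independent Bernoulli($\delta$) entries on the same $d$ positions and vanish elsewhere. The left-hand sides in (5) then have means $2\delta d$ and $\delta^2d$. By the law of large numbers, the probability $\pi_d$ that the pair is balanced tends to $1$. Fix $d$ so large that
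$$\pi_d\ge1-\theta,\qquad4\mathrm e^{-\eta d}\le\theta,\qquad\log(2\mathrm e)/d\le\kappa/8. \tag{6}$$
Let $\mathcal Q$ be the Hilbert space with orthonormal basis $\{u\in\{0,1\}^{gd}:|u|\le4\delta d\}$. Its dimension $Q$ satisfies $\log Q\le gd\,H_{\rm b}(4\delta/g)$.

*Blocks.* Define the integers
$$B=M_0E,\qquad k=\theta B,\qquad j=\theta^2B.$$
Note that $E\le M_0$. Add isolated cells to $\Gamma$ until it has $dB$ cells. This adds $O(\sqrt m)$ cells. For large $m$, the two cases of the proposition thus become
$$\mathrm{ind}(\Gamma)=dB\qquad\text{and}\qquad\mathrm{ind}(\Gamma)\le dj/4.$$
Group the cells arbitrarily into $B$ *blocks* of $d$ cells. Identify subsets of the vertices of a block with strings in $\{0,1\}^{gd}$.

Arrange the blocks in $M_0$ rows and $E$ columns. A *particle* consists of a block label and a state in $\mathcal Q$, so its Hilbert space is
$$\mathcal K=\mathbb C^B\otimes\mathcal Q=(\mathbb C^{M_0}\otimes\mathcal Q)\otimes\mathbb C^E=\mathbb C^M\otimes\mathbb C^E.$$

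*The input.* The input consists of $k$ identical particles and one reference register for each block:
$$\mathcal A=\mathrm{Sym}^k(\mathcal K)\otimes\mathcal Q^{\otimes B}.$$
A vector in $\mathcal A$ is a function $\Psi(b_1,u_1,\dots,b_k,u_k;v_1,\dots,v_B)$ that is symmetric in the pairs $(b_i,u_i)$. We extend it by zero to strings of larger weight. Let $\mathcal V\subseteq\mathcal A$ be the subspace defined by two conditions.

- **(V1)** $\Psi$ vanishes unless the $b_i$ are distinct, every pair $(u_i,v_{b_i})$ is balanced, and the selected vertices form an independent set. Here $u_i$ selects vertices in block $b_i$, and $v_b$ selects vertices in block $b$.
- **(V2)** $\Psi$ is unchanged when one bit of some $u_i$ is exchanged with the corresponding bit of $v_{b_i}$.

The exchanges in (V2) preserve the conditions in (V1). Let $P$ be the projector onto $\mathcal V$.

*The output.* Let $\mathcal T$ be the channel that keeps the factor $\mathbb C^M$ of the first particle and discards everything else. A single large output eigenvalue could lower the entropy by a multiple of $\log M$, which is too much when $r$ is constant. We prevent this with a coarse version of the spectrum measurement of Keyl and Werner [13].

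For $1\le a,a'\le M$, let $L_{aa'}=\sum_{i=1}^k(|a\rangle\langle a'|\otimes\mathbf 1_E)_i$. Put
$$K=\sum_{a,a'}L_{aa'}^\dagger L_{aa'}=kM\,\mathbf 1+\sum_{i\ne i'}\mathsf S_{ii'}, \tag{7}$$
where $\mathsf S_{ii'}$ swaps the factors $\mathbb C^M$ of particles $i$ and $i'$. Let $\Pi$ be the spectral projector of $K$ on $\mathcal A$ for the interval $[0,3kM/\theta]$. Define the channel
$$\Theta(\rho)=\mathcal T(\Pi P\rho P\Pi)+\mathrm{tr}[(\mathbf 1-P\Pi P)\rho]\,\frac{\mathbf 1}M. \tag{8}$$

**Lemma III.4 (Bounded purity).** *For every operator $\omega$ on $\mathcal A$,*
$$\mathcal T(\omega)=\mathcal T(\Pi\omega\Pi)+\mathcal T\big((\mathbf 1-\Pi)\omega(\mathbf 1-\Pi)\big). \tag{9}$$
*Moreover, every output state $\sigma$ of $\Theta$ satisfies $M\,\mathrm{tr}\,\sigma^2\le3Qr/\theta^2$.*

*Proof.* By symmetry, the entries of $\mathcal T(\omega)$ are the numbers $\mathrm{tr}[\omega L_{aa'}]/k$. Each $L_{aa'}$ commutes with all $\mathsf S_{ii'}$, and hence with $\Pi$. This gives (9).

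If $\omega$ is a state supported in the range of $\Pi$, the Cauchy–Schwarz inequality gives
$$\mathrm{tr}\,\mathcal T(\omega)^2=\frac1{k^2}\sum_{a,a'}|\mathrm{tr}[\omega L_{aa'}]|^2\le\frac{\mathrm{tr}[\omega K]}{k^2}\le\frac{3M}{\theta k}=\frac{3Q}{\theta^2E}.$$
The state $\mathbf 1/M$ satisfies the same bound, and purity is convex. ∎

### B. Graphs without a large independent set

For a nonempty set $J$ of blocks, consider functions $\psi(u,v)$ of two subsets of the vertices in these blocks. Let $\mathcal W_J$ be the space of those functions that

- vanish unless $(u,v)$ is balanced in every block of $J$ and $u\cup v$ is independent, and
- are invariant under each exchange $u_x\leftrightarrow v_x$.

The key estimate says that all states in this space are highly entangled.

**Lemma III.5 (Exponentially small product overlap).** *If $\mathrm{ind}(\Gamma)\le d|J|/4$, then all unit vectors $\psi\in\mathcal W_J$, $f$ and $h$ satisfy*
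$$|\langle f\otimes h,\psi\rangle|^2\le\mathrm e^{-\eta d|J|}.$$

*Proof.* See Appendix C. ∎

**Lemma III.6 (No concentration on a small subspace).** *Suppose that $\mathrm{ind}(\Gamma)\le dj/4$. Let $\gamma_1$ be the one-particle marginal of a unit vector $\Psi\in\mathcal V$. For every subspace $T\subseteq\mathcal K$ of dimension at most $j$, its projector satisfies $\mathrm{tr}[P_T\gamma_1]\le2\theta$.*

*Proof.* Let $\gamma_j$ be the marginal on the first $j$ particles. We first show that
$$\|\gamma_j\|_{\rm op}\le\mathrm e^{-\eta dj}. \tag{10}$$
Take a unit vector $\Xi\in\mathcal K^{\otimes j}$. Decompose $\Xi=\sum_{\mathbf b}|\mathbf b\rangle\otimes\Xi_{\mathbf b}$ and $\Psi=\sum_{\mathbf b}|\mathbf b\rangle\otimes\Psi_{\mathbf b}$ according to the labels $\mathbf b=(b_1,\dots,b_j)$. Only distinct labels occur in $\Psi$.

Given $\mathbf b$, let $J=\{b_1,\dots,b_j\}$. Fix basis values of the other particles and of the reference registers outside $J$. The resulting slice of $\Psi_{\mathbf b}$ lies in $\mathcal W_J$. Applying Lemma III.5 to each slice and summing squares gives
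$$\|(\langle\Xi_{\mathbf b}|\otimes\mathbf 1)\Psi_{\mathbf b}\|\le\mathrm e^{-\eta dj/2}\,\|\Xi_{\mathbf b}\|\,\|\Psi_{\mathbf b}\|.$$
The triangle and Cauchy–Schwarz inequalities over $\mathbf b$ now yield $\|(\langle\Xi|\otimes\mathbf 1)\Psi\|\le\mathrm e^{-\eta dj/2}$. This is (10).

The state $\gamma_j$ is supported on $\mathrm{Sym}^j(\mathcal K)$, and $\dim\mathrm{Sym}^j(T)\le4^j$. By (6) and (10),
$$\mathrm{tr}[P_T^{\otimes j}\gamma_j]\le(4\mathrm e^{-\eta d})^j\le\theta^j.$$
For a bound in the other direction, measure $P_T$ on all $k$ particles and let $X$ count the positive outcomes. Write $y_+=\max\{y,0\}$. Symmetry and Jensen's inequality give
$$\mathrm{tr}[P_T^{\otimes j}\gamma_j]=\mathbb E\prod_{i=0}^{j-1}\frac{(X-i)_+}{k-i}\ge\mathbb E\Big(\frac{X-j}k\Big)_+^j\ge\big(\mathrm{tr}[P_T\gamma_1]-\theta\big)_+^j.$$
Comparing the two bounds proves the claim. ∎

**Lemma III.7.** *If $\mathrm{ind}(\Gamma)\le dj/4$, then every output state $\sigma$ of $\Theta$ satisfies $D(\sigma\|\mathbf 1/M)\le3\theta\log r+C_0$.*

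*Proof.* Let $\sigma=\Theta(\rho)$ have eigenvalues $\sigma_1\ge\dots\ge\sigma_M$. Put $\ell=\theta^2M_0$, and let $S$ be the span of the first $\ell$ eigenvectors. The space $S\otimes\mathbb C^E$ has dimension $j$. By (8), (9) and Lemma III.6,
$$w:=\sum_{i\le\ell}\sigma_i\le\mathrm{tr}[P_S\mathcal T(P\rho P)]+\frac\ell M\le3\theta. \tag{11}$$
We split $D(\sigma\|\mathbf 1/M)=\sum_i\sigma_i\log(M\sigma_i)$ at $\ell$. For $i>\ell$ we have $\sigma_i\le1/\ell$, so these terms contribute at most $\log(M/\ell)=\log(Q/\theta^2)$. For the others, concavity of the logarithm and Lemma III.4 give
$$\sum_{i\le\ell}\sigma_i\log(M\sigma_i)\le w\log\frac{M\,\mathrm{tr}\,\sigma^2}w\le3\theta\log r+\log\frac{3Q}{\theta^2}+1.$$
The two bounds sum to at most $3\theta\log r+C_0$. ∎

### C. Graphs with a large independent set

**Lemma III.8.** *If $\mathrm{ind}(\Gamma)=dB$, then some output state $\sigma$ of $\Theta$ has weight at least $1-3\theta$ on a subspace of dimension $E$. In particular, $D(\sigma\|\mathbf 1/M)\ge(1-3\theta)\log r-1$.*

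*Proof.* Take an independent set with one vertex in each cell. In block $b$, select each of its $d$ vertices independently with probability $\delta$. Let $f_b(u)$ be the square root of the probability of selecting $u$. Define two unit vectors:

- $\varphi_b\in\mathcal Q$, the normalized restriction of $f_b$ to $|u|\le4\delta d$;
- $\omega_b\in\mathcal Q\otimes\mathcal Q$, the normalized restriction of $f_b\otimes f_b$ to balanced pairs.

The vector $\omega_b$ is invariant under all exchanges $u_x\leftrightarrow v_x$, and $\langle\varphi_b\otimes\varphi_b,\omega_b\rangle\ge\sqrt{\pi_d}$.

For signs $s_1,\dots,s_B\in\{\pm1\}$ and $l\in\{k-1,k\}$, define the unit vectors
$$\Psi_l=\sqrt{\frac{(B-l)!}{B!}}\sum_{b_1,\dots,b_l\text{ distinct}}s_{b_1}\cdots s_{b_l}\,|b_1,\dots,b_l\rangle\otimes\bigotimes_{i=1}^l\omega_{b_i}\otimes\bigotimes_{b\notin\{b_1,\dots,b_l\}}\varphi_b.$$
Here $\omega_{b_i}$ occupies the factor $\mathcal Q$ of particle $i$ together with reference register $b_i$. The vectors $\varphi_b$ occupy the remaining reference registers. By construction, $\Psi_k\in\mathcal V$.

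Let $\xi=B^{-1/2}\sum_bs_b|b\rangle\otimes\varphi_b\in\mathcal K$. The signs cancel in the inner product
$$\langle\xi\otimes\Psi_{k-1},\Psi_k\rangle\ge\sqrt{\pi_d\,\frac{B-k+1}B}\ge1-\theta.$$
Thus the first particle of $\Psi_k$ has weight at least $1-2\theta$ on $\xi$. Since $\xi$ has Schmidt rank at most $E$, it lies in $S\otimes\mathbb C^E$ for some $S\subseteq\mathbb C^M$ of dimension $E$. Consequently
$$\mathrm{tr}\big[P_S\,\mathcal T(|\Psi_k\rangle\langle\Psi_k|)\big]\ge1-2\theta. \tag{12}$$

We now choose the signs so that $\Psi_k$ passes the test $\Pi$. Take them independent and uniform. They enter $\Psi_k$ through the action of $Z=\mathrm{diag}(s_b)$ on each particle's label.

The operator $\mathsf S_{12}$ exchanges the rows of two labels and keeps their columns. If the labels share neither a row nor a column, four distinct blocks are involved, and the product of their signs has mean zero. Otherwise the product equals $1$. Hence
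$$\mathbb E\big[Z^{\otimes2}\mathsf S_{12}Z^{\otimes2}\big]=R\,\mathsf S_{12}R\preccurlyeq R,$$
where $R$ projects onto pairs of labels that share a row or a column. The first two labels in $\Psi_k$ form a uniformly random distinct pair. So (7) gives
$$\mathbb E\,\langle\Psi_k,K\Psi_k\rangle\le kM+k(k-1)\frac{M_0+E-2}{B-1}\le3kM.$$

Fix signs with $\langle\Psi_k,K\Psi_k\rangle\le3kM$. Markov's inequality gives $\|(\mathbf 1-\Pi)\Psi_k\|^2\le\theta$. By (9) and (12), the output $\sigma=\Theta(|\Psi_k\rangle\langle\Psi_k|)$ has weight at least $1-3\theta$ on $S$. The state $\mathbf 1/M$ has weight $1/r$ on $S$. Data processing under the measurement $\{P_S,\mathbf 1-P_S\}$ gives the last claim. ∎

### D. Proof of Proposition III.3

*Capacity.* We use Shor's reduction from minimum output entropy [14]. Let $W_1,\dots,W_{M^2}$ be the Weyl operators on $\mathbb C^M$. On $\mathbb C^{M^2}\otimes\mathcal A$ define
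$$\Phi(\rho)=\sum_iW_i\,\Theta(\langle i|\rho|i\rangle)\,W_i^\dagger.$$
By concavity, $\Phi$ and $\Theta$ have the same minimum output entropy. A uniformly random $i$ makes the average output maximally mixed. Therefore $C_\chi(\Phi)=\max_\rho D(\Theta(\rho)\|\mathbf 1/M)$, and statements 1 and 2 follow from Lemmas III.8 and III.7.

*Input dimension.* We have $\dim\mathrm{Sym}^k(\mathcal K)\le\binom{QB+B}B\le(2\mathrm eQ)^B$. For large $m$ we also have $dB\le2m$. Hence
$$\log(M^2\dim\mathcal A)\le2\log M+dB\Big(\frac{\log(2\mathrm e)}d+2gH_{\rm b}(4\delta/g)\Big)\le2\log M+\frac{\kappa m}2\le\kappa m.$$
Adding input qubits that are discarded brings $N$ into the stated range.

*Entanglement breaking.* Let $\omega$ be an operator on $\mathrm{Sym}^k(\mathcal K)$ with one-particle marginal $\omega^{(1)}$. The standard state estimation identity [15] reads
$$\dim\mathrm{Sym}^k(\mathcal K)\int\langle\psi^{\otimes k}|\omega|\psi^{\otimes k}\rangle\,|\psi\rangle\langle\psi|\,\mathrm d\psi=\frac{k\,\omega^{(1)}+\mathrm{tr}[\omega]\,\mathbf 1}{k+QB},$$
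where $\mathrm d\psi$ is the uniform probability measure on unit vectors of $\mathcal K$. Since $k/(k+QB)=\phi_0$, tracing out $\mathbb C^E$ shows that $\mathcal T_{\phi_0}$ is a measure-and-prepare channel. Replacing $\mathcal T$ by $\mathcal T_{\phi_0}$ in (8) gives exactly $\Theta_{\phi_0}$. So $\Theta_{\phi_0}$ is entanglement-breaking, and hence so is $\Phi_{\phi_0}$.

*Computation.* Work in the occupation number basis of $\mathcal A$. The space $\mathcal V$ is spanned by the indicator vectors of the orbits, under (V2), of the basis elements allowed by (V1). The $L_{aa'}$ are sums of products of creation and annihilation operators, and they determine $\mathcal T$ and $K$. The sum of all transpositions has integer eigenvalues in every representation of the symmetric group, so $K$ has integer spectrum. Thus $\Pi$, and with it (8), can be computed to $p$ bits in time $(Np)^{O(1)}$. ∎

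## IV. Computational Complexity

**Theorem IV.1 (Lower bounds).** *Suppose that Assumption III.1 holds.*

1. *For all constants $\varepsilon>0$ and $a\ge1$ there is $c'>0$ such that no algorithm computes $\varepsilon$-solutions in time $O(2^{c'M^2}|\Phi|^a)$. This holds even for entanglement-breaking channels all of whose output states satisfy $\Phi(\rho)\succcurlyeq\mathbf 1/(2M)$.*
2. *For all constants $0<\alpha<1$ and $\zeta>0$, no algorithm computes $(\alpha\log M)$-solutions for all channels in time $2^{O(M^{2-\alpha-\zeta})}\,\mathrm{poly}(|\Phi|)$.*

*Proof.* We first explain how to make a channel $\Phi$ rational. Approximate the Choi matrix of $(1-\frac1M)\Phi+\frac1M\mathcal U$ within Frobenius distance $M^{-2}$ by a rational Hermitian matrix with the same partial trace over the output. The result describes the map $(1-\frac1M)\Phi+\frac1M\mathcal U'$, where $\mathcal U'$ is trace preserving with Choi matrix $(\mathbf 1+X)/M$ and $\|X\|_F\le1$. Every such matrix is separable [16], so $\mathcal U'$ is an entanglement-breaking channel.

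Rounding therefore produces a channel and preserves the property of being entanglement-breaking. By (2), it changes the capacity by at most $(\log M)/M+H_{\rm b}(1/M)$. This tends to zero below, because $M\ge\sqrt{m/d}$.

Suppose that an algorithm as in 1 or 2 exists, with polynomial factor $|\Phi|^a$. We choose $\theta$ as specified below and take $g,\Delta,c$ from Lemma III.2 with $\beta=\theta^2/8$. We then choose $\kappa$ so small that both the construction time in Proposition III.3 and $|\Phi|^a$ are $O(2^{cm/2})$. This fixes $d$, $Q$, $C_0$ and $\phi_0$. None of these constants depends on $E$.

*Statement 1.* Take $\theta=\frac1{12}$. Choose an integer $r_0\ge1$ with
$$\phi_0\big(\tfrac12\log r_0-1-C_0\big)>\varepsilon+2,$$
and let $E=\lfloor\sqrt{m/(dr_0)}\rfloor$. Then $r\ge m/(dE^2)\ge r_0$ and $M^2=O(m)$.

Run the algorithm on the rounded version of $\Phi_{\phi_0}$. This channel is entanglement-breaking, and its output eigenvalues are at least $(1-\frac1M)(1-\phi_0)/M\ge1/(2M)$. By (2), the capacity before rounding is at least $\phi_0(\frac34\log r-1)-1$ in the first case of Lemma III.2. In the second case it is at most $\phi_0(\frac14\log r+C_0)$. These thresholds differ by more than $\varepsilon+1$, so an $\varepsilon$-solution decides the graph problem. If $c'$ is small enough, then $c'M^2\le cm/2$ and the total time is $O(2^{cm})$. This is a contradiction.

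*Statement 2.* Choose a rational $\alpha'$ with $\alpha<\alpha'<\min\{1,\alpha+\zeta\}$, and choose $\theta$ with $(1-6\theta)\alpha'>\alpha$. Let $E=\lfloor m^{(1-\alpha')/(2-\alpha')}\rfloor$, which is at most $\sqrt{m/d}$ for large $m$. Then
$$M=\Theta\big(m^{1/(2-\alpha')}\big),\qquad r=\Theta(M^{\alpha'}).$$
The thresholds in Proposition III.3 differ by $(1-6\theta)\alpha'\log M-O(1)$. For large $m$ this exceeds $\alpha\log M+1$. Since $M^{2-\alpha-\zeta}=o(m)$, running the algorithm on the rounded version of $\Phi$ decides the graph problem in time $O(2^{cm})$, again a contradiction. ∎

The Holevo capacity of an entanglement-breaking channel equals its classical capacity [17]. For these channels, Theorems II.2 and IV.1 thus also determine the dependence on $M$ of approximating the classical capacity.

**Corollary IV.2 (Threshold for polynomial running time).** *Fix $\varepsilon>0$ and consider the channels with $M\le\mu(N)$.*

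1. *If $\mu(N)=O(\sqrt{\log N})$, an $\varepsilon$-solution can be computed in polynomial time.*
2. *If $\mu(N)/\sqrt{\log N}\to\infty$ and Assumption III.1 holds, it cannot, even for entanglement-breaking channels.*

*Proof.* The first statement follows from Theorem II.2. For each fixed $a$, the instances in the proof of Theorem IV.1(1) have $M=O(\sqrt m)=O(\sqrt{\log N})$. They therefore satisfy $M\le\mu(N)$ for all large $m$, which gives the second statement. ∎

We return to the family (1).

**Corollary IV.3 (Very noisy channels).** *Fix $\varepsilon>0$ and a rational $t>0$. Consider the channels $\Theta_\phi$ with $\Theta$ arbitrary and $\phi=t/\lceil\log M\rceil\le1$.*

1. *If $t\le\varepsilon$, then $[0,\varepsilon]$ is always an $\varepsilon$-solution.*
2. *If $t>\varepsilon$, then for every $\zeta>0$ an $\varepsilon$-solution can be computed in time $2^{O(M^{2-\varepsilon/t+\zeta})}\,\mathrm{poly}(|\Theta_\phi|)$. Under Assumption III.1 it cannot be computed in time $2^{O(M^{2-\varepsilon/t-\zeta})}\,\mathrm{poly}(|\Theta_\phi|)$.*

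*Proof.* By (2),
$$\phi\,C_\chi(\Theta)-H_{\rm b}(\phi)\le C_\chi(\Theta_\phi)\le\phi\,C_\chi(\Theta)\le t,$$
which proves statement 1.

For statement 2, note that $\Theta$ and $\Theta_\phi$ can be computed from each other, and that $H_{\rm b}(\phi)\to0$. Bounded values of $M$ are handled by Theorem II.2, so let $M$ be large. For fixed $\alpha<\varepsilon/t$, an $(\alpha\log M)$-solution for $\Theta$ gives an $\varepsilon$-solution for $\Theta_\phi$. For fixed $\alpha>\varepsilon/t$, the converse holds. Apply Theorems II.2(2) and IV.1(2) with $\alpha$ within $\zeta/2$ of $\varepsilon/t$. ∎

Under Gap-ETH, then, polynomial-time approximation of this family at fixed accuracy extends to $\phi\approx\varepsilon/\log M$, where the trivial bound $C_\chi\le\phi\log M$ already answers the question. It does not extend by any further constant factor.

**Remark IV.4 (Best separable state).** Take $E=1$, so that $M=\Theta(m)$. By Lemma III.8 and (11), the largest output eigenvalue of the channel (8) is at least $1-3\theta$ in one case and at most $3\theta$ in the other. This quantity equals the maximum of $\langle x\otimes y|VV^\dagger|x\otimes y\rangle$ over unit product vectors, where $V$ is a Stinespring isometry. Under Gap-ETH, this best separable state problem with a constant gap therefore has no algorithm that takes time $2^{o(M)}$ times a polynomial in the larger local dimension. For equal local dimensions, subexponential algorithms are known [18].

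## V. Conclusion and Future Work

The dual program of [1] has $M^2$ real variables. We have shown that, under Gap-ETH, every algorithm that approximates the Holevo capacity to a constant number of bits with polynomial dependence on the input dimension needs time exponential in this number. Allowing error $\alpha\log M$ reduces the exponent to $M^{2-\alpha\pm o(1)}$.

Our hard channels have very large inputs, so we do not improve the known lower bound as a function of $N$ alone, and we do not prove NP-hardness at constant accuracy. We also leave open whether the ordinary Exponential Time Hypothesis suffices. Our constant $Q$ grows too quickly as $\kappa$ decreases to absorb a polylogarithmic loss in the size of the graph. Finally, we have not shown that the factor $\log(1/\varepsilon)$ in the exponent of Theorem II.2(1) is necessary.

## Appendix A: Proof of Lemma II.1

Write the part of $\sigma$ belonging to its $s$ largest eigenvalues as $XX^\dagger$, with $X\in\mathbb C^{M\times s}$ and $\|X\|_F\le1$. The remaining eigenvalues are at most $1/s$. Hence $\sigma\preccurlyeq XX^\dagger+z\mathbf 1/M$.

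Round the real and imaginary parts of the entries of $X$ to neighbouring multiples of $h$, independently and without bias. Call the result $Y$. A real $M\times s$ matrix with $s\le M$ and independent centered entries bounded by $h$ has expected operator norm $O(h\sqrt M)$ [19]. So some outcome satisfies $\|X-Y\|_{\rm op}\le C_1h\sqrt M$, with an absolute integer $C_1\ge2$. Taking $h=\nu/(C_1M)$ gives
$$\|X-Y\|_{\rm op}\le\nu/\sqrt M,\qquad\|Y\|_F\le1+h\sqrt{2Ms}\le1+\nu.$$
Since $XX^\dagger\preccurlyeq(1+\nu)YY^\dagger+(1+\nu^{-1})(X-Y)(X-Y)^\dagger$, it follows that
$$\sigma\preccurlyeq A_Y:=(1+\nu)YY^\dagger+(\nu+\nu^2+z)\frac{\mathbf 1}M,\qquad\mathrm{tr}A_Y\le(1+\nu)^4+z.$$
Operator monotonicity gives $D(\sigma\|A_Y/\mathrm{tr}A_Y)\le\log\mathrm{tr}A_Y\le\varepsilon_0$.

Let $\mathcal N$ consist of the states $A_Y/\mathrm{tr}A_Y$ for all grid points with $\|Y\|_F\le1+\nu$. Put $n=2Ms$. The cubes of side $h$ centered at these points have disjoint interiors and lie in the ball of radius $2$ in $\mathbb R^n$. That ball has volume at most $(8\pi\mathrm e/n)^{n/2}$. Hence the number of points is at most
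$$\Big(\frac{8\pi\mathrm e}{nh^2}\Big)^{n/2}=\Big(\frac{4\pi\mathrm e\,C_1^2M}{s\nu^2}\Big)^{Ms}.$$
A depth-first search over the coordinates lists them. ∎

## Appendix B: Proof of Lemma III.2

We combine three standard reductions. By Papadimitriou and Yannakakis [20], we may assume that each variable occurs a bounded number of times. Their reduction preserves satisfiability, increases the size by a constant factor, and replaces $\beta_0$ by a constant $\beta_1>0$.

Place an explicit constant-degree expander on the clauses, and consider all its walks with $l$ vertices. For a large enough constant $l$, at most a fraction $\beta$ of the walks stays inside any given set of density at most $1-\beta_1$ [21]. The number of walks is $m=O(n)$, and each variable occurs in a bounded number of them.

Now form the conflict graph of [22]. Each walk gives a cell. Its vertices are the assignments to the variables of the walk that satisfy all its clauses. If a cell is empty, the formula is unsatisfiable and we stop. Otherwise, repeat vertices until each cell has $g=2^{3l}$ of them. Join two vertices if they lie in the same cell or disagree on a variable. The degree is bounded by a constant.

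A satisfying assignment gives an independent set meeting every cell. Conversely, an independent set extends to an assignment that satisfies every walk whose cell it meets. If every assignment violates a fraction $\beta_1$ of the clauses, such a set therefore has size at most $\beta m$. Since $m=O(n)$, the lemma holds for small enough $c$. ∎

## Appendix C: Proof of Lemma III.5

We turn a large overlap into a distribution that is nearly a product and nearly symmetric at each vertex. Its conditional probabilities then violate the Motzkin–Straus inequality. Relative entropies in this appendix use natural logarithms.

Define the probability distributions $\mathsf P(u,v)=|\psi(u,v)|^2$ and $\mathsf P'(u,v)=|f(u)|^2|h(v)|^2$. Let $Z=\sum_{u,v}\sqrt{\mathsf P(u,v)\mathsf P'(u,v)}$. Then $|\langle f\otimes h,\psi\rangle|\le Z$, and we may assume $Z>0$. The distribution $\mathsf R=\sqrt{\mathsf P\mathsf P'}/Z$ satisfies
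$$D(\mathsf R\|\mathsf P)+D(\mathsf R\|\mathsf P')=-2\ln Z=:L. \tag{13}$$
It suffices to show that $L\ge\eta d|J|$.

*Conditional distributions.* Number the vertices in the blocks of $J$ by $1,\dots,n$, where $n=gd|J|$. Let $(U,V)$ have law $\mathsf R$. All expectations refer to this law.

Let $\mathsf R_x$, $\mathsf P_x$ and $\mathsf P'_x$ be the conditional laws of the $x$th pair of bits under the three distributions, given that the earlier pairs equal $(U_{<x},V_{<x})$. They are defined almost surely, because the support of $\mathsf R$ lies in the supports of $\mathsf P$ and $\mathsf P'$. They have two properties.

- By the exchange symmetry of $\psi$, we have $\mathsf P_x(0,1)=\mathsf P_x(1,0)$.
- The law $\mathsf P'_x$ is a product of Bernoulli distributions with parameters $p_x$ and $q_x$. Here $p_x$ depends only on $U_{<x}$, and $q_x$ only on $V_{<x}$.

With $\mathrm{TV}$ denoting total variation distance, put
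$$a_x=\mathbb E\,\mathrm{TV}(\mathsf R_x,\mathsf P_x),\qquad a'_x=\mathbb E\,\mathrm{TV}(\mathsf R_x,\mathsf P'_x),\qquad a''_x=\mathbb E\,\big|\,\mathbb E[V_x\mid U,V_{<x}]-q_x\big|.$$
The chain rule, Pinsker's inequality and (13) show that each of the three sequences has sum of squares at most $L/2$. For the first two, reveal the pairs $(U_x,V_x)$ in order. For the third, expand $D(\mathsf R\|\mathsf P')$ by revealing all of $U$ and then the bits of $V$ in order. By Cauchy–Schwarz,
$$\sum_xa_x,\ \ \sum_xa'_x,\ \ \sum_xa''_x\ \le\ \varrho:=\sqrt{nL/2}. \tag{14}$$
The difference of the two bits has mean $0$ under $\mathsf P_x$ and mean $p_x-q_x$ under $\mathsf P'_x$. Therefore
$$\mathbb E|p_x-q_x|\le2a_x+2a'_x. \tag{15}$$

*Independence.* Let $\{y,x\}$ be an edge with $y<x$. Then $U_xV_y=0$ almost surely. Condition first on $(U_{<x},V_{<x})$, then on $(U,V_{<y})$, and finally use (15). This gives
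$$\begin{aligned}0=\mathbb E[U_xV_y]&\ge\mathbb E[p_xV_y]-a'_x\\&\ge\mathbb E[p_xq_y]-a'_x-a''_y\\&\ge\mathbb E[p_xp_y]-a'_x-a''_y-2a_y-2a'_y.\end{aligned}$$
Sum over the edges among the $n$ vertices. Since degrees are at most $\Delta$, (14) yields
$$\mathbb E\sum_{\text{edges }\{x,y\}}p_xp_y\le6\Delta\varrho. \tag{16}$$

*Balance.* The function $\delta u+\delta v-uv$ on $\{0,1\}^2$ takes values in an interval of length at most $1$. Its mean under $\mathsf P'_x$ is
$$\delta p_x+\delta q_x-p_xq_x=2\delta p_x-p_x^2+(q_x-p_x)(\delta-p_x).$$
Every block is balanced almost surely. So (5), (14) and (15) give
$$\frac{\delta^2d|J|}2\le\mathbb E\sum_x(\delta U_x+\delta V_x-U_xV_x)\le\mathbb E\sum_x(2\delta p_x-p_x^2)+5\varrho. \tag{17}$$

*Combining the estimates.* The Motzkin–Straus theorem [23] states that nonnegative vertex weights with sum $S$ satisfy
$$\sum_xp_x^2+2\sum_{\text{edges }\{x,y\}}p_xp_y\ge\frac{S^2}{\mathrm{ind}(\Gamma)}.$$
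Since $2\delta S-S^2/\mathrm{ind}(\Gamma)\le\delta^2\,\mathrm{ind}(\Gamma)\le\delta^2d|J|/4$, we have pointwise
$$\sum_x(2\delta p_x-p_x^2)\le\frac{\delta^2d|J|}4+2\sum_{\text{edges }\{x,y\}}p_xp_y.$$
Together with (16) and (17), this gives $(12\Delta+5)\varrho\ge\delta^2d|J|/4$. Hence
$$L=\frac{2\varrho^2}{gd|J|}\ge\frac{\delta^4d|J|}{8g(12\Delta+5)^2}=\eta d|J|.\qquad∎$$
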